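# Minimax Rates and Percolation Thresholds for Markov Missing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov missing graph (MMG) with the principle of available information (PAI) identifies an imputation model from local pieces of the data. We ask when this locality removes the curse of dimensionality. We consider categorical data whose connected-pattern probabilities and selection odds are at most a constant multiple of those under a reference distribution of response patterns. For every graph, reference and sample size $n$, we find the minimax risk for a marginal probability up to a factor $\log^4 n$. When the reference deletes entries independently at rate $q$ on growing balls of a vertex-transitive graph, we obtain the exact exponent of the dimension-free rate. If the percolation threshold $p_c$ is below one, the root-$n$ rate is lost strictly before $p_c$, and uniform consistency is lost above it. For continuous data with Hölder regression functions, degree at least three and $0<q<p_c$, the rate is $\exp\{-\Theta(\sqrt{\log n})\}$. We then replace PAI by a principle that keeps nonparametric identification and recovery under missing completely at random. For categorical data under local positivity, its imputation model is learned at the root-$n$ rate for all $q<p_c$. For $q>p_c$, no principle with this recovery property can be learned in total variation uniformly in the dimension.

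**Keywords:** imputation, missing not at random, minimax rate, percolation, undirected graph

## 1 Introduction

When data are missing not at random, an analysis must begin with an identifying assumption. Well-known choices include the complete-case missing value (CCMV) restriction (Little, 1993), the no self-censoring model (Sadinle and Reiter, 2017; Malinsky et al., 2022) and pattern graphs (Chen, 2022). Their estimation theory treats the number of variables as fixed. With many variables, most response patterns never occur and complete cases may be absent, a difficulty emphasized by Phung et al. (2025).

Yang and Chen (2025) proposed a local approach. Their Markov missing graph (MMG) splits the missing entries of a row into connected components of an undirected graph. Their principle of available information (PAI) imputes each component from the rows that observe the component and its neighbors. They proved nonparametric identification and recovery under missing completely at random (MCAR), and they developed an efficiency theory in fixed dimension. They also raised the question of how the principle should be designed.

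Two other lines of work bear on this proposal. Robins and Ritov (1997) showed that an identified mean can be impossible to estimate when selection probabilities are unknown. For disjoint strata, Ma et al. (2022) and Zeng et al. (2024) obtained finite-sample minimax bounds by moment matching, a method developed for related problems by Wu and Yang (2019), among others. These are the closest results to ours. Separately, percolation of missing sites has been used to control the range of conditional distributions in a Markov field (Cassandro et al., 2012; Chandrasekher et al., 2020). Such fields can also be learned under independent erasures (Hamilton et al., 2017; Goel et al., 2019).

Neither line determines whether MMG escapes the curse of dimensionality. The second assumes that the data follow a Markov field, which MMG does not. The first treats one partition into strata, whereas PAI draws on exponentially many overlapping sets of rows.

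In this paper, we determine the statistical cost of PAI and show that a different principle can lower it.

*Main Results.* Throughout, the probabilities of connected patterns and the selection odds are bounded by a constant multiple of their values under a reference distribution.

- For categorical data, we find the minimax risk for a marginal probability on every graph, up to a factor $\log^4 n$ (Theorem 1). We also give lower bounds for two smaller models (Theorem 2).
- For a reference with independent deletions on a vertex-transitive graph, we find the exact exponent of the dimension-free rate. If $p_c<1$, the rate is root-$n$ for small $q$ and a slower polynomial near $p_c$. Above $p_c$ there is no uniformly consistent estimator (Theorem 3).
- For continuous data with Hölder regression functions on such graphs of degree at least three, the rate is $\exp\{-\Theta(\sqrt{\log n})\}$ at every $0<q<p_c$ (Theorem 4).
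- On regular trees of degree at least eight, the efficiency bound stays bounded at some values of $q$ where uniform consistency is impossible (Theorem 5).
- Restricting PAI to fewer rows, while keeping the complete cases, does not avoid the lower bounds (Corollary 6). For categorical data under local positivity, a sitewise principle attains the root-$n$ rate for all $q<p_c$ (Theorem 7). For the joint imputation of a component, no principle with recovery under MCAR gets past $p_c$ (Theorem 8).

*Outline.* Section 2 sets up the estimation problem. Section 3 gives the finite-sample bounds, and Section 4 derives the phase transitions. Section 5 studies alternatives to PAI. All proofs are in the Appendix.

### 1.1 Notations and Graph Theory

Let $X=(X_1,\dots,X_d)$ be the study variables, and let $R_j=1$ if $X_j$ is observed and $R_j=0$ otherwise. Except in Section 4.2, each $X_j$ takes values in $\{0,\dots,K-1\}$ with $K\ge2$. The data are $n\ge2$ independent rows from the observed law $P$ of $(R,X_R)$.

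Let $G$ be an undirected graph on $\{1,\dots,d\}$. To exclude a trivial case, we assume that vertex 1 has a neighbor. For a vertex set $s$, write $N(s)$ for the vertices outside $s$ that are adjacent to it, and $\bar N(s)=s\cup N(s)$. A *connected pattern* of a row is a connected component of its missing vertices. Let $S$ be the connected pattern containing vertex 1, with $S=\emptyset$ if $R_1=1$. Sums over $s$ run over the connected sets containing vertex 1.

## 2 Estimation under MMG and PAI

Suppose the pattern $r$ has connected patterns $s_1,\dots,s_k$. MMG and PAI specify the law of its missing entries $x_{\bar r}$ as

$$
p(x_{\bar r}\mid x_r,R=r)=\prod_{i=1}^k p\big(x_{s_i}\mid x_{N(s_i)},R_{\bar N(s_i)}=1\big). \tag{1}
$$

As in Yang and Chen (2025, Section 4.3), we study a marginal mean. We take $\mu=\mathbb E(Y)$ with $Y=I(X_1=1)$.

Call a row a *recipient* of type $(s,y)$ if $S=s$ and $X_{N(s)}=y$. Call it a *donor* for that type if $R_{\bar N(s)}=1$ and $X_{N(s)}=y$. Let $a(s,y)$ and $g(s,y)$ be the probabilities of these two events, and let $m(s,y)$ be the mean of $Y$ among donors. Equation (1) gives

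$$
\mu(P)=P(R_1=1,Y=1)+\sum_{s}\sum_y a(s,y)\,m(s,y). \tag{2}
$$

The ratio $O_s(y)=a(s,y)/g(s,y)$ is the selection odds of Yang and Chen.

Fix a reference distribution $\nu$ of $R$ under which the complete pattern has positive probability, however small. Put

$$
\pi(s)=\nu(S=s),\qquad \rho(s)=\nu\big(R_{\bar N(s)}=1\big),\qquad H(s)=\frac{K^{|N(s)|}}{\rho(s)},
$$

with $\rho(\emptyset)=H(\emptyset)=1$. If $X$ is uniform and independent of $R\sim\nu$, then $H(s)$ is the expected number of rows needed to find one donor. For a constant $\Gamma\ge2$, let $\mathcal P$ be the set of observed laws that satisfy the following for all $s$ and $y$.

- **(A1) Pattern bound.** $P(S=s)\le\Gamma\pi(s)$.
- **(A2) Odds bound.** $a(s,y)\le\Gamma\{\pi(s)/\rho(s)\}\,g(s,y)$.

Both conditions hold under MCAR with $R\sim\nu$, whatever the distribution of $X$. More generally, they hold for every mechanism with $\Gamma^{-1/2}\nu(r)\le p(r\mid x)\le\Gamma^{1/2}\nu(r)$. For a class $\mathcal Q$ of observed laws, the minimax risk is

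$$
\mathfrak M_n(\mathcal Q)=\inf_{\hat\mu}\sup_{P\in\mathcal Q}\mathbb E_P|\hat\mu-\mu(P)|.
$$

## 3 Minimax Risk on an Arbitrary Graph

Consider the following regression adjustment estimator. From the first $\lfloor n/2\rfloor$ rows, let $\hat m(s,y)$ be the average of $Y$ over the donors for $(s,y)$, or $1/2$ if there are none. In the remaining rows, replace each missing $Y$ by $\hat m(S,X_{N(S)})$ and take the average. This estimator uses neither $\nu$ nor $\Gamma$.

**Theorem 1.** *Let*

$$
\Psi_n=\mathbb E_\nu\min\left\{1,\ \frac{H(S)}{n}+\frac1{\sqrt{n\rho(S)}}\right\}.
$$

*There is an absolute constant $c>0$ such that, for all $G$, $\nu$, $K$, $\Gamma$ and $n$ as above,*

$$
\frac{c\,\Psi_n}{\log^4 n}\le\mathfrak M_n(\mathcal P)\le3\Gamma\,\Psi_n .
$$

*The regression adjustment estimator attains the upper bound.*

The first term in $\Psi_n$ accounts for recipients who find no donor. The second is the sampling error of the donors. The dimension enters only through the connected pattern of $X_1$.

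**Example 1.** Let $G$ be complete, so that PAI is CCMV. Suppose that under $\nu$ only $X_1$ can be missing, with probability $1/2$. Then $\Psi_n\asymp\min\{1,K^{d-1}/n+n^{-1/2}\}$. Up to logarithms, this is the rate of Zeng et al. (2024) for $K^{d-1}$ disjoint strata.

The class $\mathcal P$ contains laws whose patterns look quite different from $\nu$, so we also consider two smaller classes. Let $P_0$ be the observed law when $X$ is uniform and independent of $R\sim\nu$. Define

$$
\mathcal P_1=\{P\in\mathcal P:P\ge P_0/2\},\qquad \mathcal P_2=\{P\in\mathcal P:R\sim\nu\}.
$$

**Theorem 2.** *Let $\ell=\lceil2\log_2n\rceil+1$. For an absolute constant $c>0$, both classes have minimax risk at least $c/\sqrt n$, and*

1. $\mathfrak M_n(\mathcal P_1)\ge c\,\nu\{H(S)\ge n\ell^2\}/\log^4n$;
2. $\mathfrak M_n(\mathcal P_2)\ge c\,\nu\{K^{|N(S)|}\ge n\}/\log^4n$;
3. $\mathfrak M_n(\mathcal P_2)\ge\tfrac14\nu\{K^{|N(S)|}\ge4n^3\}-1/n$.

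## 4 Phase Transitions in Growing Dimension

Let $\mathbb G$ be an infinite, connected, vertex-transitive graph of finite degree $\Delta$, such as a lattice or a regular tree. Let $G$ be the ball of radius $L\ge1$ around vertex 1, and let $\nu$ delete each entry independently with probability $q\in(0,1)$.

Write $\mathfrak M_n^*$ for the supremum of the minimax risk over $L$. The *dimension-free exponent* of a class is

$$
e(\mathcal Q)=\sup\{t\ge0:\mathfrak M_n^*(\mathcal Q)=O(n^{-t})\}.
$$

In this section $S$ denotes the connected pattern in $\mathbb G$ itself, and $H(S)=\infty$ if $S$ is infinite. Let $\theta(q)=\nu(|S|=\infty)$, and let $p_c=\sup\{q:\theta(q)=0\}$ be the site percolation threshold.

### 4.1 Categorical Variables

**Theorem 3.** *Let $\gamma(q)=\sup\{t\ge0:\mathbb E_\nu H(S)^t<\infty\}$. Then*

$$
e(\mathcal P)=e(\mathcal P_1)=\min\{\gamma(q),1/2\}.
$$

*Moreover, the following hold for both $\mathcal Q=\mathcal P$ and $\mathcal Q=\mathcal P_2$.*

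1. *If $\mathbb E_\nu H(S)^{1/2}<\infty$, as is the case for all small $q$, then $\mathfrak M_n^*(\mathcal Q)\asymp n^{-1/2}$.*
2. *If $q<p_c$, then $e(\mathcal Q)>0$. If $p_c<1$, then $e(\mathcal Q)\to0$ as $q\uparrow p_c$, and $e(\mathcal Q)=0$ at $q=p_c$.*
3. *If $q>p_c$, then $\liminf_n\mathfrak M_n^*(\mathcal Q)\ge\theta(q)/4>0$.*

Thus locality does remove the curse of dimensionality when few entries are missing. When $p_c<1$, however, the root-$n$ rate is lost while connected patterns still have exponentially decaying sizes.

**Example 2.** On the regular tree of degree $b+1\ge3$, we have $p_c=1/b$ and $|N(s)|=(b-1)|s|+2$. Put $A_b=b^b/(b-1)^{b-1}$. The cluster count of Fisher and Essam (1961) and Stirling's formula give

$$
\nu(|S|=k)=\frac{b+1}{(b-1)k+2}\binom{bk}{k-1}q^k(1-q)^{(b-1)k+2}\asymp k^{-3/2}\{A_bq(1-q)^{b-1}\}^k. \tag{3}
$$

Therefore, for $q\le1/b$,

$$
\gamma(q)=\frac{-\log\{A_bq(1-q)^{b-1}\}}{(b-1)\log K-b\log(1-q)}.
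$$

For degree three, the rate over $\mathcal P$ is root-$n$ exactly when $q\le1/(4\sqrt K)$, although $p_c=1/2$. With binary variables this threshold is about $0.177$. The exponents at $q=0.2$, $0.3$ and $0.4$ are about $0.39$, $0.12$ and $0.02$. If the indicators are known to be exactly independent, Theorem 2 still rules out the root-$n$ rate for $q\ge0.23$.

**Example 3.** On the chain, $\nu(|S|=k)=kq^k(1-q)^2$, so $\gamma(q)=\log q/\log(1-q)$. The exponent over $\mathcal P$ falls below $1/2$ once $q>(\sqrt5-1)/2$.

### 4.2 Continuous Variables

Now let $X_j\in[0,1]$, and let the target be $\mathbb E(X_1)$ as identified by (1). Read (A2) as an inequality between measures in $y$. For $0<\beta\le1$, let $\mathcal H_\beta$ consist of the laws with $R\sim\nu$ that satisfy (A2) and whose regression functions $m(s,y)=\mathbb E(X_1\mid X_{N(s)}=y,R_{\bar N(s)}=1)$ obey

$$
|m(s,y)-m(s,y')|\le\|y-y'\|_\infty^\beta .
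$$

**Theorem 4.** *Suppose $\Delta\ge3$ and $0<q<p_c$. Let $\zeta_-$ and $\zeta_+$ be the lower and upper limits of $-k^{-1}\log\nu(|N(S)|\ge k)$ as $k\to\infty$. Then $0<\zeta_-\le\zeta_+<\infty$ and*

$$
\exp\big\{-(2+o(1))\sqrt{\beta\zeta_+\log n}\big\}\le\mathfrak M_n^*(\mathcal H_\beta)\le\exp\big\{-(2+o(1))\sqrt{\beta\zeta_-\log n}\big\}.
$$

No estimator, including those based on kernels or nearest neighbors, has a dimension-free polynomial rate over $\mathcal H_\beta$, however small $q$ is. On regular trees, (3) gives $\zeta_-=\zeta_+$, so the constant in the exponent is exact.

### 4.3 Efficiency Theory

We return to categorical data. Summing the efficient influence functions of Yang and Chen (2025, Section 4.3) over connected patterns gives

$$
\mathrm{EIF}=R_1Y+(1-R_1)\,m(S,X_{N(S)})-\mu+\sum_s\{Y-m(s,X_{N(s)})\}\,O_s(X_{N(s)})\,I(R_{\bar N(s)}=1).
$$

**Theorem 5.** *Let $\mathbb G$ be the regular tree of degree $b+1\ge3$. If $A_bq^2(1+q)^{b-1}\le1-q$, then $\mathrm{Var}_P(\mathrm{EIF})$ is bounded uniformly over $L$ and $P\in\mathcal P_2$. For every $b\ge7$, this condition holds for some $q>p_c$.*

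At such a $q$, Theorem 3 shows that no estimator is uniformly consistent over the same laws. A moderate efficiency bound is therefore no evidence that the sample is large enough.

## 5 Design of the Principle

### 5.1 Restricted PAI

Yang and Chen suggested using only some of the available rows. A *restricted PAI* assigns to each pattern a subset of the donor patterns allowed by PAI.

**Corollary 6.** *Consider a restricted PAI that always allows the complete cases. The lower bounds in Theorems 1 and 2 hold for the mean that it identifies, over the laws in each class for which this mean is defined.*

To improve the rate, we instead stop asking one donor to cover a whole connected pattern.

### 5.2 Sitewise PAI

Let $u_j(z)=P(R_{\bar N(j)}=1,X_{\bar N(j)}=z)$. We assume the following.

- **(A3) Local positivity.** $u_j(z)\ge\eta>0$ for all $j$ and $z$.

Fix a connected pattern $s$ and $j\in s$. Let $x^{\le j}$ be $x$ with the entries in $\{i\in s:i>j\}$ reset to $0$, and let $x^{<j}$ also reset entry $j$. The *sitewise PAI* replaces each factor in (1) by

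$$
p(x_s\mid x_{N(s)},R=r)\ \propto\ \prod_{j\in s}\frac{u_j\big(x^{\le j}_{\bar N(j)}\big)}{u_j\big(x^{<j}_{\bar N(j)}\big)}. \tag{4}
$$

This product is the expansion of Brook (1964), and Abbeel et al. (2006) used a related expansion to learn factor graphs. Here it serves as an identifying assumption. It defines a full law for every observed law satisfying (A3), so identification remains nonparametric.

Define the *imputation risk* of an estimator as the expected total variation distance between the fitted and the identified imputation distributions of $X_S$ for a new row.

**Theorem 7.** *The sitewise PAI has the following properties on any finite graph $G$.*

1. *It agrees with PAI whenever the PAI submodels are the conditional distributions of one positive law that is Markov to $G$. In particular, it recovers every such law under MCAR.*
2. *Under (A1) and (A3), there is an estimator with imputation risk at most $4\Gamma\,\mathbb E_\nu|S|/(\eta\sqrt n)$. The mean identified by (4) can be estimated with risk at most $(1+7\Gamma\,\mathbb E_\nu|S|/\eta)/\sqrt n$.*

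*In the setting of Section 4, with $\eta$ fixed, both bounds are $O(n^{-1/2})$ uniformly in $L$ for every $q<p_c$.*

Let $\mathcal P^+$ consist of the laws in $\mathcal P$ that satisfy (A3) with $\eta=\{(1-q)/(2K)\}^{\Delta+1}$. Since $\mathcal P_1\subseteq\mathcal P^+\subseteq\mathcal P$, PAI has exponent $\min\{\gamma(q),1/2\}$ on this class. On the same class, the sitewise PAI has exponent $1/2$ for every $q<p_c$.

### 5.3 A Limit for Every Principle

By a *principle* we mean any map from observed laws to imputation models.

**Theorem 8.** *In the setting of Section 4, let $q>p_c$. Consider a principle that returns the true imputation model whenever the variables are independent and the mechanism is MCAR. For every $n$, the supremum over $L$ of its minimax imputation risk on $\mathcal P^+$ is at least $\theta(q)/2$.*

Theorems 7 and 8 show that $p_c$ is the exact threshold for learning the imputation model of a connected pattern uniformly in the dimension.

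## 6 Discussion

PAI and the sitewise PAI fit the same observed laws in $\mathcal P^+$, use the same graph, and agree on Markov data under MCAR. Yet their minimax rates can differ by almost a factor $\sqrt n$. The choice between them remains substantive, because in general they identify different full laws and the data cannot tell which is right. Outside the case of agreement in Theorem 7, the sitewise PAI can also depend on the order of the variables and on the reference level.

Our results concern worst cases in nonparametric models, and correctly specified parametric submodels may be learned faster. We have not optimized the logarithmic factor in Theorem 1. For categorical data with exactly independent indicators, we established the three phases but only bounded the exponent in the middle phase. Finally, Theorem 8 concerns the joint imputation of a connected pattern. It does not exclude a principle whose low-dimensional marginals remain estimable above $p_c$.

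## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change between lines. They are absolute in Sections A.1 to A.3.

### A.1 Proof of the Upper Bound in Theorem 1

Given the first half of the sample, the estimator has standard deviation at most $n^{-1/2}$ and mean $\mu+\sum_sB_s$, where

$$
B_s=\sum_ya(s,y)\{\hat m(s,y)-m(s,y)\}.
$$

By (A1), $|B_s|\le\Gamma\pi(s)$.

Fix $s$, and let $D_y$ be the number of donors for $(s,y)$. It is binomial, so

$$
\Pr(D_y=0)\le\mathbb E\frac1{D_y+1}\le\frac{2}{ng(s,y)}.
$$

For this $s$, the donors for different $y$ are disjoint. Given the counts, the errors $\hat m-m$ with $D_y\ge1$ are therefore independent and centered. Their variances are at most $1/(4D_y)\le1/\{2(D_y+1)\}$. Summing over $y$ with $a(s,y)>0$ and using (A1) and (A2),

$$
\mathbb E|B_s|\le\sum_y\frac{2a}{ng}+\Big(\sum_y\frac{a^2}{ng}\Big)^{1/2}\le\Gamma\pi(s)\Big\{\frac{2K^{|N(s)|}}{n\rho(s)}+\frac1{\sqrt{n\rho(s)}}\Big\}. \tag{5}
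$$

The risk is thus at most $n^{-1/2}+2\Gamma\Psi_n$. This is at most $3\Gamma\Psi_n$ because $\Psi_n\ge n^{-1/2}$. ∎

### A.2 Two Lemmas

**Lemma 9.** *Let $P_+$ and $P_-$ be random elements of $\mathcal Q$. Let $T$ be the total variation distance between the two marginal laws of the sample. Then*

$$
2\,\mathfrak M_n(\mathcal Q)\ge|\mathbb E\mu(P_+)-\mathbb E\mu(P_-)|-T.
$$

*Proof.* We may assume $\hat\mu\in[0,1]$. Its two marginal means differ by at most $T$. Each is within the maximum risk of the corresponding $\mathbb E\mu(P_\pm)$. ∎

**Lemma 10.** *Let $Z+\ell$ be binomial with parameters $2\ell$ and $1/2$. Then $\mathbb E\{(-1)^Zf(Z)\}=0$ for every polynomial $f$ of degree below $2\ell$. For $v>0$,*

$$
\varphi(v):=-\mathbb E\frac{(-1)^ZZ^2}{v+Z^2}=4^{-\ell}\binom{2\ell}{\ell}\prod_{h=1}^\ell\Big(1+\frac v{h^2}\Big)^{-1}>0 .
$$

*In particular, $\varphi(v)\ge1/(24\sqrt\ell)$ for $v\le3/2$.*

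*Proof.* The first expectation is a multiple of a finite difference of $f$ of order $2\ell$, so it vanishes.

For the second, use the partial fraction identity

$$
\sum_{k=0}^{2\ell}\binom{2\ell}{k}\frac{(-1)^k}{x+k}=\frac{(2\ell)!}{x(x+1)\cdots(x+2\ell)}
$$

at $x=\sqrt{-v}-\ell$. Taking imaginary parts gives

$$
\mathbb E\frac{(-1)^Zv}{v+Z^2}=\frac{4^{-\ell}(2\ell)!}{\prod_{h=1}^\ell(v+h^2)}.
$$

Since $\mathbb E(-1)^Z=0$, this equals $\varphi(v)$.

The last claim follows from $4^{-\ell}\binom{2\ell}\ell\ge1/(2\sqrt\ell)$ and $\prod_h(1+v/h^2)\le\exp(v\sum_hh^{-2})<12$. ∎

### A.3 Proofs of the Lower Bound in Theorem 1, Theorem 2 and Corollary 6

The *idle row* has only $X_1$ observed, with value $0$. It is neither a recipient nor a donor, because vertex 1 has a neighbor.

**Step 1: sampling error.** We use Le Cam's two-point bound (see Tsybakov, 2009). If two sample laws are at total variation distance $T$, the minimax risk is at least $(1-T)/2$ times the difference of their parameters. For $\delta\le1/4$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $1/2\pm\delta$ is at most $22\delta^2$.

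First take MCAR with $R\sim\nu$ and independent variables. Let $X_2,\dots,X_d$ be uniform, and let $X_1$ be an equal mixture of the uniform and Bernoulli$(\tau)$ laws. This law lies in $\mathcal P_1\cap\mathcal P_2$ and has $\mu=1/(2K)+\tau/2$. For $\tau=1/2\pm(16n)^{-1/2}$, Pinsker's inequality gives $T<0.9$. All three classes therefore have minimax risk at least $c/\sqrt n$. This settles the bounds involving $\log^4n$ when $n<8$, so we assume $n\ge8$ in Steps 2 to 4.

Next fix $v\in[1/n,1]$, and let every observed value of $X_2,\dots,X_d$ be zero. Assign:

- mass $\nu(r)/2$ to each pattern $r$ with $r_1=0$ and $\rho(S)\le v$;
- mass $v/2$ to complete rows, with $X_1\sim$ Bernoulli$(\tau)$;
- the remaining mass to the idle row.

Conditions (A1) and (A2) hold, and $\mu=\tau\{v+\nu(S\ne\emptyset,\rho(S)\le v)\}/2$. Taking $\tau=1/2\pm(16nv)^{-1/2}$ gives

$$
\mathfrak M_n(\mathcal P)\ge c\,(nv)^{-1/2}\,\nu\{S\ne\emptyset,\ \rho(S)\le v\}.
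$$

There are at most $\ell$ powers of two in $[1/n,1]$. For each $s$, the smallest one with $v\ge\rho(s)$ satisfies $v\le2\max\{\rho(s),1/n\}$. Averaging over these values of $v$,

$$
\mathfrak M_n(\mathcal P)\ge\frac c\ell\sum_s\pi(s)\min\{1,(n\rho(s))^{-1/2}\}. \tag{6}
$$

**Step 2: two priors with matching moments.** Fix $\lambda\in\{0,1/2\}$ and an integer $1\le J\le n/8$. Put

$$
w=\frac1{n\ell^2},\qquad f(s)=\min\{1,Jw/\rho(s)\}.
$$

Draw independent uniform words $z_1,\dots,z_J\in\{0,\dots,K-1\}^{\{2,\dots,d\}}$. Independently, draw copies $Z_1,\dots,Z_J$ of the variable in Lemma 10. Define $P_\pm$ as the sum of:

- the measure $\lambda P_0$;
- for each $i$ and each $r$ with $r_1=0$, mass $\nu(r)f(S)/(8J)$ on the row with pattern $r$ and values taken from $z_i$;
- for each $i$, mass $w$ on the complete row $(0,z_i)$;
- for each $i$, mass $wZ_i^2$ on the complete row $\big(\{1\pm(-1)^{Z_i}\}/2,\ z_i\big)$;
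- the remaining mass on the idle row.

The second, third and fourth parts each have mass at most $1/8$, so $P_\pm$ is a probability law. Condition (A1) is immediate.

For (A2), the part $\lambda P_0$ has $a=(\pi/\rho)g$. If $k$ words agree with $y$ on $N(s)$, the other parts add $\pi(s)f(s)k/(8J)\le\{\pi(s)/\rho(s)\}wk$ to $a$ and at least $wk$ to $g$. Hence $P_\pm\in\mathcal P$, and $P_\pm\in\mathcal P_1$ when $\lambda=1/2$.

We now bound $T$. Form *block $i$* from the mass $wZ_i^2$ in the fourth part together with idle mass $w(\ell^2-Z_i^2)$. Each block has mass $1/n$. The law outside the blocks depends on neither the sign nor the $Z_i$. Reveal the words and the block of every row, which can only increase $T$.

Suppose block $i$ contains $k<\ell$ rows. Its non-idle rows all share one value of $X_1$. The probability that $h\ge1$ specified rows are non-idle with a specified common value, and the others idle, is

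$$
\mathbb E\Big[\frac{1\pm\sigma(-1)^Z}{2}\Big(\frac{Z^2}{\ell^2}\Big)^h\Big(1-\frac{Z^2}{\ell^2}\Big)^{k-h}\Big],
$$

where $\sigma\in\{-1,1\}$ encodes the value. By Lemma 10, this does not depend on the sign. Neither does the probability that all $k$ rows are idle. The $Z_i$ are independent, so the two sample laws agree on the event that every block has fewer than $\ell$ rows. Since $\ell!\ge2^{\ell-1}\ge n^2$,

$$
T\le J\binom n\ell n^{-\ell}\le J/\ell!\le1/n .
$$

**Step 3: separation of the means.** By Lemma 10, the first term in (2) has the same expectation under both priors. The masses $a(s,y)$ depend on neither the sign nor the $Z_i$. Write $i\sim y$ if $z_i$ agrees with $y$ on $N(s)$. For a type with $a(s,y)>0$,

$$
m_-(s,y)-m_+(s,y)=\frac{-\sum_{i\sim y}(-1)^{Z_i}Z_i^2}{\lambda/\{wH(s)\}+\sum_{i\sim y}(1+Z_i^2)}. \tag{7}
$$

Condition on the words and on all $Z_{i'}$ with $i'\ne i$. The contribution of $i$ to (7) then has expectation $\varphi(v)$ for some $v\ge1$, which is positive. Consequently, the contributions of different types cannot cancel, however much their donors overlap. We may discard any of them.

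Call $s$ *eligible* if $\lambda=0$ or $H(s)\ge n\ell^2$. If $s$ is eligible and $i$ is the only match for $y$, then $v\le3/2$. If also $K^{|N(s)|}\ge J$, then $z_i$ differs from all other words on $N(s)$ with probability at least $(1-1/J)^{J-1}\ge1/e$.

Keep only the recipients generated by such words. Lemmas 9 and 10 give

$$
2\,\mathfrak M_n+\frac1n\ge\frac c{\sqrt\ell}\sum_{s\text{ eligible}}\pi(s)f(s)\,I\big(K^{|N(s)|}\ge J\big).
$$

Here $\mathfrak M_n$ refers to $\mathcal P$ if $\lambda=0$ and to $\mathcal P_1$ if $\lambda=1/2$. By Step 1, the left side is at most $C\,\mathfrak M_n$.

Average over the at most $\ell$ powers of two $J\in[1,n/8]$. For each $s$, the largest one with $J\le K^{|N(s)|}$ is at least $\min\{K^{|N(s)|}/2,\,n/16\}$. For this $J$, we have $f(s)\ge\min\{1,H(s)/n\}/(16\ell^2)$. Therefore

$$
\mathfrak M_n\ge c\,\ell^{-7/2}\sum_{s\text{ eligible}}\pi(s)\min\{1,H(s)/n\}. \tag{8}
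$$

With $\lambda=1/2$, this proves part 1 of Theorem 2. With $\lambda=0$, combine (8) with (6) and with the bound $c/\sqrt n$, which covers the event $S=\emptyset$. This proves the lower bound in Theorem 1.

**Step 4: part 2 of Theorem 2.** Keep $w$, the words and the $Z_i$, with $J=\lfloor n/8\rfloor$. Draw $R\sim\nu$, then draw values as follows and mask them by $R$.

- If $R_1=0$, use each word $z_i$ with probability $w$, and otherwise use the zero word.
- If $R_1=1$, use $(0,z_i)$ with probability $w$ and $(\{1\pm(-1)^{Z_i}\}/2,z_i)$ with probability $wZ_i^2$. Otherwise use the zero vector.

The last option has probability at least $3/4$. Hence (A2) holds and $P_\pm\in\mathcal P_2$. The argument of Step 2, with the zero vector in place of the idle row, gives $T\le1/n$.

For $y\ne0$, equation (7) holds with $\lambda=0$. For $y=0$, the donor mass does not depend on $Z_i$ when $i\sim y$, so $m_--m_+$ has expectation zero by Lemma 10.

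If $K^{|N(s)|}\ge n$, then with probability at least $1-J/n\ge7/8$ the word $z_i$ differs on $N(s)$ from zero and from all other words. The expected means therefore differ by at least

$$
Jw\cdot\frac78\cdot\frac{1}{24\sqrt\ell}\cdot\nu\{K^{|N(S)|}\ge n\}.
$$

Since $Jw\ge1/(16\ell^2)$, Lemma 9 and Step 1 give the claim.

**Step 5: part 3 of Theorem 2.** This step adapts the idea of Robins and Ritov (1997). Draw $J=2n^3$ independent uniform words and divide them into two equal halves. For each row, draw $R\sim\nu$.

- If $R_1=0$, use a uniformly chosen word from the first half.
- If $R_1=1$, use a uniformly chosen word from the whole list. Set $X_1$ to the indicator of the first half under $P_+$, and of the second half under $P_-$.

Let $k_1$ and $k_2$ count the words in the two halves that match $y$ on $N(s)$. Then $a=2\pi(s)k_1/J$ and $g=\rho(s)(k_1+k_2)/J$, so $P_\pm\in\mathcal P_2$. The first term in (2) is the same for both signs. Using $\sum_y(k_1-k_2)=0$,

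$$
\sum_ya\,(m_+-m_-)=\frac{\pi(s)}J\sum_{y:\,k_1+k_2>0}\frac{(k_1-k_2)^2}{k_1+k_2}.
$$

This is at least $\pi(s)$ times the fraction of words that are unique on $N(s)$. The expected fraction is at least $1/2$ when $K^{|N(s)|}\ge2J$.

Two rows choose the same index with probability at most $n^2/J=1/(2n)$. Each marginal sample law is thus within $1/(2n)$ of the law that gives every row a fresh word. That law is the same for both signs, so $T\le1/n$. Lemma 9 completes the proof.

**Step 6: Corollary 6.** In the first construction of Step 1, and in Steps 4 and 5, the values are independent of $R$ given $R_1=1$. Restricting the donor patterns therefore leaves $m$ unchanged.

In the other constructions, every donor outside $\lambda P_0$ is a complete case. A restriction can only lower the term $\lambda/\{wH(s)\}$ in (7), possibly by an amount that depends on the recipient's pattern. Both the sign argument and the bound $v\le3/2$ remain valid. ∎

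### A.4 Proof of Theorem 3

Use the same deletions for all balls. The connected pattern in the ball of radius $L$ increases to $S$ as $L\to\infty$. Its neighborhood within the ball increases to $N(S)$, and its value of $H$ increases to $H(S)$.

Since $1/\rho\le H$, Theorem 1 gives

$$
\mathfrak M_n^*(\mathcal P)\le6\Gamma\,n^{-t}\,\mathbb E_\nu H(S)^t,\qquad0<t\le1/2. \tag{9}
$$

Conversely, suppose $\mathfrak M_n^*(\mathcal P_1)=O(n^{-t})$ with $t>0$. Theorem 2 gives $t\le1/2$ and $\nu\{H(S)>n\ell^2\}=O(n^{-t}\log^4n)$. Hence $\mathbb E_\nu H(S)^{t'}<\infty$ for all $0<t'<t$, so $t\le\gamma(q)$. This proves the formula for the exponent.

For the remaining claims, explore $S$ one vertex at a time. Query vertex 1, and then keep querying unqueried neighbors of the missing vertices found so far, in breadth-first order. The answers form an initial segment of an independent sequence in which "missing" has probability $q$. When $S\ne\emptyset$, every answer "observed" is a vertex of $N(S)$.

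*Part 1.* If $|S|\ge k$, at least $k$ of the first $\Delta k$ terms of the sequence are "missing". Thus $\nu(|S|\ge k)\le(2^\Delta q)^k$. Also $H(S)\le\{K/(1-q)\}^{(\Delta+1)|S|}$, so $\mathbb E_\nu H(S)^{1/2}<\infty$ for small $q$. The rate follows from (9) and Theorem 2.

*Part 2.* We use the following result of Antunović and Veselić (2008). For site percolation on a locally finite quasi-transitive graph and $q<p_c$, there are $c,C>0$ such that

$$
\nu(|S|\ge k)\le Ce^{-ck}\quad\text{for all }k. \tag{10}
$$

It follows that $\gamma(q)>0$, and hence $e(\mathcal Q)>0$.

Now let $q\le p_c<q'<1$. The event $\{|S|\ge k\}$ is a disjoint union of answer strings that end at the $k$th "missing". Each string has probability $q^k(1-q)^i$ for some $i$. Comparing with deletion rate $q'$ gives $\nu(|S|\ge k)\ge(q/q')^k\theta(q')$.

Put $\delta=(1-p_c)/2$. By Hoeffding's inequality, the first $k$ terms contain fewer than $\delta k$ answers "observed" with probability at most $e^{-2\delta^2k}$. Hence

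$$
\nu(|N(S)|\ge\delta k)\ge(q/q')^k\theta(q')-e^{-2\delta^2k}.
$$

Suppose $\log(q'/q)<2\delta^2$, and take $k=\lceil\log n/(\delta\log K)\rceil$. Part 2 of Theorem 2 gives

$$
e(\mathcal P)\le e(\mathcal P_2)\le\frac{\log(q'/q)}{\delta\log K}.
$$

Letting $q'\downarrow p_c$ proves both remaining claims.

*Part 3.* If $S$ is infinite, the exploration never stops, so $N(S)$ is almost surely infinite. Let $L\to\infty$ in part 3 of Theorem 2. ∎

### A.5 Proof of Theorem 4

Since $|N(S)|\le\Delta|S|$, equation (10) gives $\zeta_->0$.

Let $s$ be a geodesic with $3k$ vertices that starts at vertex 1. Each of its vertices has a neighbor outside $s$, because $\Delta\ge3$. Each outside vertex has at most three neighbors in $s$. Hence $|N(s)|\ge k$. Since $\pi(s)\ge\{q(1-q)^\Delta\}^{3k}$, we have $\zeta_+<\infty$.

*Lower bound.* Put $k=\lceil(\beta\log n/\zeta_+)^{1/2}\rceil$ and $K=\lceil n^{1/k}\rceil$. Transform a categorical law in $\mathcal P_2$ by replacing $X_j$ with $X_j/K$ for $j\ne1$, and $X_1$ with $K^{-\beta}Y$.

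The regression functions take values in $[0,K^{-\beta}]$ on a grid of spacing $1/K$. They satisfy the Hölder condition on the grid and extend to the cube with the same constant. The transformed law thus lies in $\mathcal H_\beta$, and its target is $K^{-\beta}\mu$. The constant in Theorem 2 does not depend on $K$, so

$$
\mathfrak M_n^*(\mathcal H_\beta)\ge\frac{cK^{-\beta}\,\nu(|N(S)|\ge k)}{\log^4n}\ge\exp\Big\{-\frac{\beta\log n}k-(\zeta_++o(1))k\Big\}.
$$

This is the stated lower bound.

*Upper bound.* Put $k_0=(\log n)^{3/4}$ and $n'=n(1-q)^{(\Delta+1)k_0}=n^{1-o(1)}$. Impute $1/2$ when $|s|>k_0$.

When $|s|\le k_0$, we have $n\rho(s)\ge n'$. With $k=|N(s)|$, divide each neighboring coordinate into $K_s=\lfloor(n')^{1/(k+2)}\rfloor$ equal bins. Apply the estimator of Section 3 to the binned values.

Binning changes the contribution of $s$ to the target by at most $\pi(s)K_s^{-\beta}$. The proof of (5) applies to any outcome in $[0,1]$, with $K_s$ in place of $K$. The error due to $s$ is therefore at most $5\Gamma\pi(s)(n')^{-\beta/(k+2)}$. By the monotonicity in $L$ noted in Section A.4,

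$$
\mathfrak M_n^*(\mathcal H_\beta)\le n^{-1/2}+\nu(|S|>k_0)+5\Gamma\sum_{k\ge0}\nu(|N(S)|=k)\,(n')^{-\beta/(k+2)} .
$$

The first two terms are negligible by (10).

Fix $0<\zeta'<\zeta<\zeta_-$. Then $\nu(|N(S)|=k)\le Ce^{-\zeta k}$, and

$$
\zeta'(k+2)+\frac{\beta\log n'}{k+2}\ge2\sqrt{\beta\zeta'\log n'}.
$$

The sum is thus at most $C\exp\{-2\sqrt{\beta\zeta'\log n'}\}$. Let $\zeta'\uparrow\zeta_-$. ∎

### A.6 Proof of Theorem 5

By (A2), $|\mathrm{EIF}|\le1+\Gamma W$, where

$$
W=\sum_s\frac{\pi(s)}{\rho(s)}\,I(R_{\bar N(s)}=1).
$$

We compute the second moment of $W$ through two independent copies, as is done for directed polymers (Bolthausen, 1989). Since $R\sim\nu$,

$$
\mathbb EW^2=\sum_{s,s'}\pi(s)\pi(s')\,(1-q)^{-|\bar N(s)\cap\bar N(s')|}.
$$

Root the tree at vertex 1. A non-root vertex lies in $\bar N(s)$ exactly when its parent lies in $s$. Hence $\bar N(s)\cap\bar N(s')=\bar N(s\cap s')$, which has at most $b|s\cap s'|+2$ vertices.

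On a tree, the intersection of two independent connected patterns is distributed as the connected pattern at deletion rate $q^2$. The hypothesis implies $q^2<1/b$, so this pattern is almost surely finite in $\mathbb G$. By (3) at rate $q^2$, uniformly in $L$,

$$
\mathbb EW^2\le C\sum_{k\ge1}k^{-3/2}\Big\{\frac{A_bq^2(1+q)^{b-1}}{1-q}\Big\}^k<\infty .
$$

At $q=1/b$, the hypothesis holds strictly if $\{(b+1)/(b-1)\}^{b-1}<b-1$. The left side is below $6$ for $b=7,8$, and below $e^2<8$ for all $b$. So the inequality holds for every $b\ge7$. By continuity, the hypothesis holds for some $q>1/b$. ∎

### A.7 Proof of Theorem 7

Suppose the PAI submodels are the conditionals of a positive Markov law $p^*$. The $j$th factor in (4) is a ratio of two values of the PAI submodel for $\{j\}$ with the same neighboring values. It therefore equals $p^*(x^{\le j})/p^*(x^{<j})$. The product telescopes to $p^*(x)/p^*(0_s,x_{-s})$, which is proportional to $p^*(x_s\mid x_{N(s)})$. Under MCAR, the PAI submodels are the true conditionals. This proves part 1.

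For part 2, let $\hat u_j(z)$ be the larger of $\eta$ and the empirical frequency, and substitute it into (4). Put $\varepsilon_j=\max_z|\log\hat u_j(z)-\log u_j(z)|$. The logarithm is $1/\eta$-Lipschitz on $[\eta,1]$, so

$$
\mathbb E\varepsilon_j\le\frac1\eta\Big\{\sum_z\frac{u_j(z)}n\Big\}^{1/2}\le\frac1{\eta\sqrt n}.
$$

The logarithms of the fitted and true products in (4) differ by at most $2\sum_{j\in s}\varepsilon_j$. After normalization, each fitted probability is at least $\exp(-4\sum_{j\in s}\varepsilon_j)$ times the true one. The total variation distance is thus at most $4\sum_{j\in s}\varepsilon_j$. Averaging over a new row and using (A1) gives the bound on the imputation risk.

For the mean, fit on $\lfloor n/2\rfloor\ge n/3$ rows. On the remaining rows, average the observed values of $Y$ and the fitted conditional means. This multiplies the preceding bound by at most $\sqrt3$ and adds at most $n^{-1/2}$.

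The final claim follows from (10). ∎

### A.8 Proof of Theorem 8

Draw independent uniform signs $\sigma_j$. Let the $X_j$ be independent, with probabilities $(1+\sigma_j/2)/K$ and $(1-\sigma_j/2)/K$ at levels $1$ and $0$, and $1/K$ at every other level. Mask them by an independent $R\sim\nu$. These laws lie in $\mathcal P^+$, and the principle must impute $X_S$ from its true product law.

Condition on the unmasked training sample and on the pattern and observed values of the new row. The signs in $S$ remain independent. Each observation has likelihood ratio between $1/3$ and $3$, so each value of each sign has posterior probability at least $\epsilon=1/(1+3^n)$. Two independent posterior draws therefore differ at each vertex of $S$ independently, with probability at least $\epsilon$.

Let $\alpha=(K-2+\sqrt3)/K<1$ be the Hellinger affinity of the two one-variable laws. Total variation is at least one minus the affinity, and affinities multiply over coordinates. The two drawn laws of $X_S$ thus have expected distance at least

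$$
1-\{1-\epsilon(1-\alpha)\}^{|S|}.
$$

By the triangle inequality, every estimator has posterior risk at least half of this quantity. As $L\to\infty$, the size of $S$ tends to infinity on an event of probability $\theta(q)$. The supremum over $L$ of the Bayes risk, and hence of the minimax risk, is at least $\theta(q)/2$. ∎
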